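\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Reserve Capacity as a Substitute for Foresight in Queuing Systems with Preferred Service Completion Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In curbside pickup, each order names the period in which it should be ready, and both early preparation and failure to be ready are costly. We ask how many additional servers allow a provider who cannot see future orders to do as well as one who sees all of them. Jobs take one period, and the benchmark is the best schedule in hindsight with $M$ servers. In the model of \c{C}avdar and I\c{s}{\i}k, with early service cost $c_e$ per period, outsourcing cost $c_o$ and no late service, an explicit threshold policy with $N\ge M$ servers costs at most $\max\{1,(2-N/M)c_o/c_e\}$ times the benchmark, for every planning horizon and every arrival sequence. No policy has a better worst-case factor, even if it knows the arrival distribution. In particular, $2M$ servers match perfect foresight. We then give each job its own outsourcing cost and its own unimodal cost of early and late service, and prove a general reduction. Any online policy for the problem without early service costs yields, with $M$ more servers, a policy for the full problem whose cost is higher by at most the benchmark. Hence $M+R$ servers match the benchmark whenever $R$ servers could complete the unforeseen jobs on time. For $1\le R\le M$, no finite factor is possible with one server fewer. With such costs, arbitrary arrivals and a planning horizon of $K$ periods, $\Theta(M\log K)$ servers are necessary and sufficient for a constant factor.
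\end{abstract}

\section{Introduction}

A store that offers curbside pickup often knows about an order hours before the customer comes for it. Picking the order at once is undesirable, because groceries take up storage and lose freshness. Waiting is risky, because later orders may need the same pickers. An idle picker therefore presents a decision whose quality becomes clear only after further orders have arrived.

\citet{CI} model this situation as a Markov decision process (MDP). They show that a threshold policy is optimal when the planning horizon has two periods. For longer horizons the state space grows exponentially, and they propose heuristics for which, as they point out, no performance guarantee is known. They also name different customer types, longer jobs and late service as features to be studied.

A provider can protect itself against future orders by predicting them or by holding capacity in reserve. This study determines how much reserve capacity does the work of perfect prediction. The benchmark is a \emph{clairvoyant} provider with $M$ servers, who knows all orders in advance and schedules them optimally. Our policies follow one principle: \emph{plan future periods with only $M$ servers, and make the remaining servers available in the current period only}. They use no arrival distribution, and their guarantees hold on every sample path. Unless stated otherwise, each job takes one period.

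Our first main result, Theorem \ref{Th:basic}, concerns the model of \citet{CI}. For every horizon and every $N\ge M$, an explicit threshold policy with $N$ servers pays at most
\[
\max\Big\{1,\ \Big(2-\frac NM\Big)\frac{c_o}{c_e}\Big\}
\]
times the clairvoyant cost. Here $c_e$ is the early service cost per period and $c_o$ is the outsourcing cost. The factor is exact: even the optimal policy of the MDP approaches it on stationary instances with a two-period horizon.

Our second main result, Theorem \ref{Th:reduction}, allows each job its own outsourcing cost and any service cost that does not decrease as service moves away from the preferred period. It reduces online scheduling with such costs to the classical problem in which early service is free. The reduction adds $M$ servers and at most one copy of the clairvoyant cost. It implies that $M+R$ servers match the clairvoyant cost whenever $R$ servers could complete the unforeseen jobs on time, and for $1\le R\le M$ this number cannot be lowered. The required reserve thus depends on the volume and urgency of the unforeseen work, and not on any of the costs.

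The paper is organized as follows. Section 2 reviews earlier work, and Section 3 defines the model. Section 4 analyzes the threshold policy. Section 5 proves the reduction and applies it to heterogeneous jobs, late service and divisible jobs. Section 6 finds the capacity needed when costs and arrivals are both unrestricted, and Section 7 concludes.

\section{Literature Review}

The closest models are those of \citet{CI} and \citet{BCI}. The latter has two customer classes and admission decisions, and is solved by action elimination and state aggregation. In inventory theory, \citet{OW} characterize optimal policies under limited capacity and advance demand information. \citet{LRST} give a policy within a factor of two of the best nonanticipating policy for a capacitated single-product system with backlogging. All of these studies use the demand distribution. In the inventory models, moreover, any unit can meet any demand, whereas here a job cannot be served before it is ordered. The classical theory of earliness and tardiness penalties, reviewed by \citet{BS}, takes the set of jobs as known.

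Comparing an online policy with a clairvoyant one that has less capacity is called resource augmentation, and was introduced to scheduling by \citet{KPa}. \citet{KLNT} show that extra processors can replace knowledge of the future in deadline scheduling. \citet{IMP} and \citet{E} treat general nondecreasing cost functions. For weighted unit jobs with deadlines, \citet{VCJS} obtain the best deterministic ratio without extra capacity. \citet{CEN} and \citet{J} show that no constant speed-up matches the clairvoyant when jobs with deadlines have arbitrary weights. In these models it never hurts to finish a job sooner, so the question of when to idle does not arise.

Our reduction uses alternating paths in assignment problems. The first step of its proof is the substitutes property of \citet{S}. Following the changes in the hindsight optimum is an idea from online matching \citep{KP93,KMV}. \citet{KPb} obtain a constant ratio with doubled capacities in the online transportation problem, where costs are metric distances and unused capacity does not expire.

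Our work differs from these studies in three ways. (i) We give a policy with a guarantee for the model of \citet{CI} at every horizon, and find the exact worst-case ratio at every capacity $N\ge M$. (ii) We give what is, to our knowledge, the first general reduction from online scheduling with early service costs to online scheduling without them. (iii) We show that the capacity added by this reduction cannot be lowered in general.

\section{Problem Formulation}

Periods are indexed by the integers. An instance is a finite set $J$ of jobs, each of which needs one server for one period. Job $j$ is described by the following quantities:
\begin{itemize}
\item $r_j$: the period in which it arrives.
\item $d_j\ge r_j$: its preferred period. We say that the job is \emph{due} in $d_j$.
\item $c_j\in[0,\infty]$: the cost of outsourcing it.
\item $f_j(s)\in[0,\infty]$: the cost of serving it in period $s$.
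\end{itemize}
We assume throughout that $f_j(s)=\infty$ for $s<r_j$, that $f_j(d_j)=0$, and that $f_j$ is nonincreasing up to $d_j$ and nondecreasing afterwards. Consequently,
\begin{equation}\label{Eq:uni}
f_j(t)\le\max\{f_j(s),f_j(s')\}\qquad\text{whenever } s\le t\le s'.
\end{equation}
Deadlines are \emph{hard} if $f_j(s)=\infty$ for all $s>d_j$. The instance has \emph{horizon $K$} if $f_j(s)=\infty$ for all $s\ge r_j+K$. The \emph{basic model} is that of \citet{CI}: deadlines are hard, $f_j(s)=c_e(d_j-s)$ for $r_j\le s\le d_j$, and $c_j=c_o$, where $c_e$ and $c_o$ are positive and finite.

A \emph{position} is either a pair consisting of a period and a server, or the outsourcing option of one particular job, which only that job may use. A \emph{schedule} assigns distinct positions to the jobs. For $M\ge1$, let $\OPT_M(J)$ be the least cost of a schedule with $M$ servers. We consider only instances for which it is finite. It is the value of an assignment problem, and it does not increase when jobs are deleted.

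A \emph{policy} with $N$ servers learns of each job when it arrives. In each period it observes the arrivals, serves at most $N$ jobs and may outsource others. It has \emph{ratio $C$} on a class of instances if its cost is at most $C\cdot\OPT_M(J)$ on each of them. Our policies are deterministic. Our lower bounds also apply to the expected cost of randomized policies.

Suppose that jobs arrive at random in periods $1,2,\dots$, and let $J_T$ be the set that has arrived by period $T$. The clairvoyant average cost is
\[
g^{\mathrm{cl}}(M)=\limsup_{T\to\infty}\frac1T\,E[\OPT_M(J_T)].
\]
A policy with ratio $C$ has long-run average cost at most $Cg^{\mathrm{cl}}(M)$, because its decisions up to period $T$ are those it would make on $J_T$. This requires neither stationarity nor independence. We write $g^*(N)$ for the least average cost of a policy that has $N$ servers and knows the arrival distribution.

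\medskip
\noindent\textbf{Example:} Additional servers alone do not give a good ratio. In the basic model with $M=1$, let $N$ jobs arrive in period $0$, all due in period $N$. A policy that plans with all of its $N$ servers waits until period $N$. If one more job then arrives and is due at once, the policy pays $c_o$. A single clairvoyant server pays at most $c_eN(N+1)/2$. For every $N$, the quotient is unbounded as $c_o/c_e$ grows.

\section{Worst-Case Optimality of a Threshold Policy}\label{Sec:basic}

This section treats the basic model with $N\ge M$. Let $L=\lfloor c_o/c_e\rfloor$, and let $x_i$ be the number of jobs in the queue, after arrivals, that are due $i$ periods from now. The \emph{threshold policy} serves
\begin{equation}\label{Eq:policy}
y=\min\Big\{N,\ \max_{0\le i\le L}\,(x_0+\dots+x_i-iM)\Big\}
\end{equation}
jobs in earliest-due-date (EDD) order, and outsources any job that is due now and remains unserved. It thus advances only the work that $M$ servers could not complete on time later. Since $y\ge\min\{N,x_0\}$, it outsources only when $x_0>N$. With horizon $K$, a decision takes $O(K)$ operations.

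Fix an instance and an optimal schedule with $M$ servers, which we call the benchmark. The benchmark serves no job more than $L$ periods early, since outsourcing would be cheaper. The policy disregards jobs that are due more than $L$ periods ahead. Replacing $r_j$ by $\max\{r_j,d_j-L\}$ affects neither, so we assume that $d_j-r_j\le L$. The maximum in \eqref{Eq:policy} may then be taken over all $i\ge0$. We define the following quantities for the policy:
\begin{itemize}
\item $P_t(s,b]$: the number of jobs due in $(s,b]$ that are in the queue at the end of period $t$.
\item $I_a$: the number of jobs served by period $a$ that are due after $a$.
\item $Y(a,b]$: the number of jobs due by $b$ that are served in periods $a+1,\dots,b$.
\item $Z(a,b]$: the number of outsourced jobs that are due in $(a,b]$.
\end{itemize}
A star denotes the same quantity for the benchmark, and $W(a,b]=Z(a,b]-Z^*(a,b]$. We call a period $b\ge t$ \emph{saturated at $t$} if $P_t(s,b]\ge M(b-s)$ for all $t\le s\le b$.

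Suppose that the policy outsources in period $u$. It then serves $N$ jobs that are due in $u$. Let $\alpha(u)$ be the last period before $u$ in which it serves fewer than $N$ jobs due by $u$. Let $k(u)$ be the number of jobs due by $u$ that are in the policy's queue at the end of period $\alpha(u)$ but have by then been served in the benchmark.

The first lemma below says that early service is followed by sustained work. The second bounds the excess outsourcing of the policy. All lemmas are proved in Appendix \ref{App}.

\begin{Lemma}\label{Lem:sat}
(a) For each $t$ there is a period $\beta_t\in[t,t+L]$, saturated at $t$, such that every job served by period $t$ is due by $\beta_t$. (b) If $b$ is saturated at $a$, then $Y(a,b]\ge M(b-a)$.
\end{Lemma}

\begin{Lemma}\label{Lem:loss}
If the policy outsources in period $u$ and $a=\alpha(u)$, then
\[
k(u)\le\min\{I_a^*,\,M(u-a)\}\qquad\text{and}\qquad W(a,u]\le k(u)-(N-M)(u-a).
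\]
\end{Lemma}

\begin{Theorem}\label{Th:basic}
On every instance $J$ of the basic model, the threshold policy with $N\ge M$ servers costs at most
\[
\max\Big\{1,\ \Big(2-\frac NM\Big)\frac{c_o}{c_e}\Big\}\cdot\OPT_M(J).
\]
In particular, with $2M$ servers it costs at most $\OPT_M(J)$.
\end{Theorem}

\begin{proof}
We compare the two schedules on windows of $L$ and $L+1$ periods, and then sum over all windows. Let $\gamma=2-N/M\le1$. If $b\ge\beta_a$, the number of jobs due in $(a,b]$ equals $I_a+Y(a,b]+Z(a,b]$. The same number is at most $I_a^*+M(b-a)+Z^*(a,b]$. Therefore
\begin{equation}\label{Eq:balance}
I_a-I_a^*+W(a,b]\le M(b-a)-Y(a,b]\qquad\text{for } b\ge\beta_a.
\end{equation}

For each $a$, consider the outsourcing periods $u\le a+L$ with $\alpha(u)=a$. Add the candidate $u=a$, for which we use $0$ in place of $k(u)$. Let $u_a$ be a candidate that maximizes $k(u)-(N-M)(u-a)$, let $k_a$ be the corresponding value of $k$, and put
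\[
G_a=(N-M)(u_a-a),\qquad \delta_a=k_a-G_a\ge0.
\]
Since $N-M=(1-\gamma)M$, Lemma \ref{Lem:loss} gives
\begin{equation}\label{Eq:k}
0\le k_a\le I_a^*\qquad\text{and}\qquad G_a\ge(1-\gamma)k_a.
\end{equation}

Fix $a$ and let $b_0=\max\{\beta_a,u_a\}\le a+L$. In each period of $(a,u_a]$, all $N$ servers work on jobs due by $u_a$. If $\beta_a>u_a$, it follows that $\beta_a$ is still saturated at $u_a$, and Lemma \ref{Lem:sat}(b) gives $Y(u_a,\beta_a]\ge M(\beta_a-u_a)$. Whether or not $\beta_a>u_a$, we obtain
\begin{equation}\label{Eq:work}
Y(a,b_0]\ge M(b_0-a)+G_a.
\end{equation}
We show by induction on $b$ that
\begin{equation}\label{Eq:window}
I_a-I_a^*+W(a,b]\le-G_a+\sum_{a<s<b}\delta_s\qquad\text{for } b_0\le b\le a+L+1.
\end{equation}
The case $b=b_0$ follows from \eqref{Eq:balance} and \eqref{Eq:work}. For $b>b_0$ there are three cases.
\begin{itemize}
\item[(i)] The policy does not outsource in period $b$. Then $W(a,b]\le W(a,b-1]$, and we use the bound for $b-1$.
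\item[(ii)] It outsources in $b$, and $\alpha(b)\le b_0$. Then $Y(a,b]\ge Y(a,b_0]+N(b-b_0)\ge M(b-a)+G_a$, and we use \eqref{Eq:balance}.
\item[(iii)] It outsources in $b$, and $a'=\alpha(b)>b_0$. Then $a'>a$, so $b\le a'+L$. Lemma \ref{Lem:loss} and the choice of $u_{a'}$ give $W(a',b]\le\delta_{a'}$. We add this to \eqref{Eq:window} with $a'$ in place of $b$.
\end{itemize}

Let $H=\sum_aI_a$ be the total earliness and $Z$ the total number of outsourced jobs, so that the policy pays $c_eH+c_oZ$. For $\ell\in\{L,L+1\}$, take $b=a+\ell$ in \eqref{Eq:window} and sum over all integers $a$. Only finitely many terms are nonzero. With \eqref{Eq:k}, this gives
\[
H-H^*+\ell(Z-Z^*)\le\sum_a\big[(\ell-1)\delta_a-G_a\big]=\sum_a\big[(\ell-1)k_a-\ell G_a\big]\le(\gamma\ell-1)\sum_ak_a.
\]
The first step is also valid for $\ell=0$, since then $L=0$ and every $\delta_a$ is zero. The two outer expressions are affine in $\ell$, so the inequality between them also holds at $\ell=c_o/c_e\in[L,L+1]$. As $0\le\sum_ak_a\le H^*$, we conclude that
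\[
c_eH+c_oZ\le\max\{1,\gamma c_o/c_e\}\,c_eH^*+c_oZ^*.\qedhere
\]
\end{proof}

Solving the MDP would not improve this guarantee.

\begin{Proposition}\label{Pro:tight}
Fix $N\ge M$, $c_e$ and $c_o$. Consider the basic model with horizon two and with bounded, independent and stationary arrival counts. The supremum of $g^*(N)/g^{\mathrm{cl}}(M)$ over arrival distributions with $g^{\mathrm{cl}}(M)>0$ equals $\max\{1,(2-N/M)c_o/c_e\}$.
\end{Proposition}

\begin{proof}
Theorem \ref{Th:basic} gives the upper bound. If $n>N$ jobs arrive in every period and are due at once, the quotient is $(n-N)/(n-M)$, which tends to one.

Now let $N<2M$. In each period, let a batch of $M$ jobs due in the next period arrive with probability $p$. Independently, let a batch of $M$ jobs due at once arrive with probability $p$. Take $p$ so small that $pc_o\le\min\{c_e,c_o\}$. Suppose that a batch of the first kind arrives and a policy serves or outsources $y$ of its jobs immediately. The conditional expected cost of the jobs due in the next period is then at least $ypc_o+pc_o(2M-y-N)$. Hence
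\[
g^*(N)\ge p^2c_o(2M-N).
\]
The clairvoyant needs to pay only when two batches are due together. It can serve the earlier batch one period early if nothing is due in that period, and outsource it otherwise. Hence $g^{\mathrm{cl}}(M)\le p^2M(c_e+2pc_o)$. Let $p\to0$.
\end{proof}

If both providers choose their capacity and pay for it, they can be compared on equal terms.

\begin{Corollary}\label{Cor:wage}
In the basic model, let each server cost $c_w$ per period. For every arrival process,
\[
\min_{N\ge1}\{c_wN+g^*(N)\}\le2\min_{M\ge1}\{c_wM+g^{\mathrm{cl}}(M)\}.
\]
No constant smaller than $2$ is valid for all costs and arrival processes.
\end{Corollary}

\begin{proof}
For the inequality, take $N=2M$ in Theorem \ref{Th:basic}. For sharpness, use the second instance above with $M=1$, $c_o=1$, $c_e=p$ and $c_w=p^{5/2}$. Then $g^*(1)\ge p^2$, so the left side is at least $2c_w$ for small $p$. The minimum on the right is at most $c_w+3p^3$.
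\end{proof}

\section{Development of Reserve Policies: Job-Dependent Costs}\label{Sec:general}

When jobs perish at different rates, EDD order is no longer appropriate. It may be best to prepare tomorrow's canned goods before this afternoon's ice cream. We now allow all of the costs of Section 3. We also allow a set $F\subseteq J$ of \emph{foreseen} jobs, such as standing orders. They are known to the policy from the start, although they cannot be served before they arrive. The set $F$ may be empty.

The \emph{regular version} of job $j$ makes early service free. Its service cost is $f_j^+(s)=0$ for $r_j\le s\le d_j$ and $f_j^+(s)=f_j(s)$ otherwise, and its outsourcing cost is unchanged. A \emph{gate} is any policy with $R$ servers for the regular versions of the jobs in $J\setminus F$.

The \emph{reserve policy} has $M+R$ servers. It simulates a gate and maintains a pool of jobs, which is initially $F$. In period $t$ it takes the following steps.
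\begin{enumerate}
\item Advance the simulation by one period. Outsource the jobs that the gate outsources. Add to the pool the set $Q_t$ of jobs that the gate serves, so that $|Q_t|\le R$.
\item Using the true costs, find a cheapest schedule of the pool with $M+R$ servers in period $t$ and $M$ servers in each later period.
\item Serve the jobs that this schedule assigns to period $t$, outsource those that it outsources, and keep the rest in the pool.
\end{enumerate}
Step 2 is a single assignment problem. We break ties so that no server is idle in period $t$ if a job planned for later can be moved to it at no additional cost. This ensures that the pool eventually empties.

A new job may change the hindsight optimum in periods that have already passed. The next lemma shows that one additional position in the current period makes up for all such changes.

\begin{Lemma}\label{Lem:exchange}
Let $P\subseteq A\subseteq J$ and $Q\subseteq J\setminus A$, where all jobs in $Q$ have arrived by period $t$. Let $\mu$ be a finite-cost schedule of $P$ with $M$ servers that uses no period before $t$. Then $P\cup Q$ has a schedule that uses no period before $t$, at most $M+|Q|$ servers in period $t$ and at most $M$ servers in each later period, and that costs at most
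\[
\cost(\mu)+\OPT_M(A\cup Q)-\OPT_M(A)+\sum_{q\in Q}f_q^+(t).
\]
\end{Lemma}

\begin{Theorem}\label{Th:reduction}
Consider any instance $J$, any foreseen set $F$ and any gate with $R$ servers. Let $\Gamma<\infty$ be the gate's cost on the regular versions of $J\setminus F$, and let $A\subseteq J$ be the set of jobs that the gate does not outsource. Then the reserve policy with $M+R$ servers costs at most
\[
\OPT_M(A)+\Gamma\ \le\ \OPT_M(J)+\Gamma.
\]
In particular, a gate with ratio $C$ on regular versions yields a policy with ratio $C+1$.
\end{Theorem}

\begin{proof}
Number the periods so that the policy starts in period $1$ and no job arrives earlier. Let $A_t=F\cup Q_1\cup\dots\cup Q_t$. Let $\mu_0$ be an optimal schedule of $A_0=F$ with $M$ servers. For $t\ge1$, let $C_t$ be the cost paid in Step 3 of period $t$, and let $\mu_t$ be the schedule of Step 2 restricted to the jobs that are kept.

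The schedule $\mu_{t-1}$ covers a subset of $A_{t-1}$, has $M$ servers and uses no period before $t$. Lemma \ref{Lem:exchange} therefore provides a feasible solution for Step 2, and
\[
C_t+\cost(\mu_t)\le\cost(\mu_{t-1})+\OPT_M(A_t)-\OPT_M(A_{t-1})+\sum_{q\in Q_t}f_q^+(t).
\]
Summing over $t$ and using $\cost(\mu_0)=\OPT_M(A_0)$ gives
\[
\sum_tC_t\le\OPT_M(A)+\sum_t\sum_{q\in Q_t}f_q^+(t).
\]
The double sum is the gate's service cost, and Step 1 pays exactly the gate's outsourcing cost. This proves the bound. The last claim follows because deleting $F$ and passing to regular versions cannot increase the optimal cost.
\end{proof}

The simplest gate serves waiting jobs in EDD order and never idles a server while a job waits. We use the following form of a classical property of this rule \citep{H}. The \emph{window} of job $j$ is $[r_j,d_j]$.

\begin{Lemma}\label{Lem:edd}
Let the EDD rule with $R$ servers discard each job that is unserved at the end of its due period. If it discards $Z$ jobs, there are disjoint intervals, of total length $n$, that contain the windows of at least $Rn+Z$ jobs, including all discarded jobs. In particular, no job is discarded if every interval of $h$ periods contains the windows of at most $Rh$ jobs, for all $h$.
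\end{Lemma}

\begin{Theorem}\label{Th:edd}
The reserve policy with an EDD gate has the following guarantees. In all three cases, each job may have its own early service cost function.
\begin{itemize}
\item[(a)] If $R$ servers can serve all jobs of $J\setminus F$ within their windows, then the policy with $M+R$ servers costs at most $\OPT_M(J)$, whatever the outsourcing and late service costs. This applies, for example, if at most $R$ unforeseen jobs arrive in each period.
\item[(b)] If deadlines are hard, all jobs have the same finite outsourcing cost $c_o$, and $R\ge M$, then the policy with $M+R$ servers has ratio $1+M/R$.
\item[(c)] If outsourcing is not allowed, and $f_j(s)=\psi(s-d_j)$ for $s\ge d_j$ with a common finite convex function $\psi$, then the policy with $2M$ servers has ratio $2$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) By Lemma \ref{Lem:edd}, the gate serves every job within its window, so $\Gamma=0$.

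(b) The gate outsources the $Z$ jobs that it discards, so $\Gamma=c_oZ$. Fix an optimal schedule of $J$, and suppose that it serves $z$ of these jobs. Deleting all $Z$ of them shows that $\OPT_M(A)\le\OPT_M(J)-c_o(Z-z)$. By Theorem \ref{Th:reduction}, the policy pays at most $\OPT_M(J)+c_oz$. With $n$ as in Lemma \ref{Lem:edd}, we have $z\le\min\{Z,Mn\}$. The optimal schedule outsources at least $(R-M)n+Z\ge Rz/M$ jobs. Hence $c_oz\le(M/R)\OPT_M(J)$.

(c) Take $R=M$, and let the gate keep late jobs in its queue. It suffices to show that the gate is optimal for the regular versions. Extend $\psi$ by zero to negative arguments, so that it is convex and nondecreasing. Moving a waiting job forward to an idle server does not raise the cost. If $d_i\le d_j$ and $t<t'$, convexity gives
\[
\psi(t-d_i)+\psi(t'-d_j)\le\psi(t-d_j)+\psi(t'-d_i),
\]
so putting two available jobs in EDD order does not raise the cost either. Applied period by period, these changes turn an optimal schedule into that of the gate.
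\end{proof}

The numbers of servers in Theorem \ref{Th:edd} cannot be reduced, even if any finite ratio is acceptable.

\begin{Proposition}\label{Pro:reserve}
For $1\le R\le M$, no policy with fewer than $M+R$ servers has a finite ratio on the instances of case (a). No policy with fewer than $2M$ servers has a finite ratio in case (b) with $c_o>0$, or in case (c) with $\psi(1)>0$.
\end{Proposition}

\begin{proof}
In cases (b) and (c), put $R=M$. Let outsourcing and late service each cost at least some fixed $\theta>0$. Let $M$ jobs arrive in period $1$ and be due in period $2$, with $f_j(1)=\eta>0$. In case (a), these jobs form $F$. If nothing else arrives, the optimal cost is zero. A policy with a finite ratio must therefore keep all of them until period $2$, with probability one. Now let $R$ further jobs arrive in period $2$ and be due at once. The policy pays at least $\theta$, while the optimal cost is at most $R\eta$. Let $\eta\to0$.
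\end{proof}

Longer jobs can be treated if their work is divisible. We adapt to starting times the usual conversion from fractional to integral costs \citep{BLMP}.

\begin{Corollary}\label{Cor:long}
Let deadlines be hard and outsourcing be forbidden. Let job $j$ consist of an integer amount $p_j$ of work that can be divided arbitrarily among periods and servers, and let it cost $f_j(s)$ if the work starts in period $s$. For $0<\varepsilon<1$, there is a policy with capacity $2M/(1-\varepsilon)$ per period that meets all deadlines whenever capacity $M$ can, and pays at most $1/\varepsilon$ times the clairvoyant cost with capacity $M$.
\end{Corollary}

\begin{proof}
Replace job $j$ by $p_j$ unit jobs with cost $f_j/p_j$. A schedule of the original jobs gives a fractional assignment of the unit jobs at no greater cost. By integrality of the assignment problem, the optimal cost does not increase. Simulate the policy of Theorem \ref{Th:edd}(a) with $R=M$. For each job, omit the first $\varepsilon p_j$ units of simulated work, and perform $1/(1-\varepsilon)$ times the remaining simulated work in each period. If the real work starts in period $s$, the omitted work was simulated by period $s$ and so cost at least $\varepsilon f_j(s)$.
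\end{proof}

\section{Capacity Requirements for General Systems}\label{Sec:log}

Theorem \ref{Th:edd} restricts either the arrivals or the costs of missing a due date. Without both restrictions, the required capacity grows with the planning horizon.

By Theorem \ref{Th:reduction}, an upper bound needs only a gate. Let $F=\emptyset$, fix a horizon $K\ge2$ and an integer $M'>M$, and put
\[
\kappa=\lceil\log_2K\rceil,\qquad w=\lceil\sqrt\kappa\,\rceil,\qquad R=M'(\kappa+2w+3).
\]
Let $\Phi(X)$ be the optimal cost of the regular versions of a set $X$ with $M'$ servers, and let $J_t$ be the set of jobs that have arrived by period $t$. The \emph{budget} of job $j$ in period $t\ge r_j$ is
\[
v_j(t)=\Phi(J_t)-\Phi(J_t\setminus\{j\}).
\]
Part (c) of the next lemma is a duality argument of the kind used by \citet{AGK}.

\begin{Lemma}\label{Lem:budget}
(a) In a schedule that attains $\Phi(J_t)$, job $j$ costs at most $v_j(t)$. (b) The budget $v_j(t)$ is nondecreasing in $t$. (c) For every $t$, we have $\sum_{j\in J_t}v_j(t)\le\frac{M'}{M'-M}\OPT_M(J)$.
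\end{Lemma}

In period $t$, the gate examines every arrived job that is neither outsourced nor marked. If $v_j(t)\ge c_j$, it outsources the job. Otherwise, let $e_j(t)$ be the last period $s$ with $f_j^+(s)\le v_j(t)$. If
\begin{equation}\label{Eq:mark}
w\,(e_j(t)-t)\le t-r_j,
\end{equation}
the gate marks the job and records $\sigma_j=t$ and $e_j=e_j(t)$. It serves the marked jobs with $R$ servers in order of their deadlines $e_j$. A job is thus marked only when most of the delay that its budget can pay for has elapsed.

\begin{Theorem}\label{Th:log}
Consider all instances with horizon $K\ge2$ and no foreseen jobs.
\begin{itemize}
\item[(a)] With this gate, the reserve policy uses $M+M'(\kappa+2w+3)$ servers and has ratio $1+M'/(M'-M)$. In particular, $O(M\log K)$ servers give ratio $3$.
\item[(b)] No policy with at most $M(\log_2K-\frac12)$ servers has a finite ratio. This holds even with hard deadlines and a common linear early service cost.
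\end{itemize}
\end{Theorem}

\begin{proof}
(a) We have $r_j\le e_j(t)<r_j+K$, and $e_j(t)$ is nondecreasing in $t$. If \eqref{Eq:mark} fails, then $e_j(t)>t$. Hence each job is either outsourced or marked with $\sigma_j\le e_j$. If all deadlines $e_j$ are met, each job costs the gate at most its final budget. The result then follows from Lemma \ref{Lem:budget} and Theorem \ref{Th:reduction}. By Lemma \ref{Lem:edd}, it suffices to show that an interval $[a,b]$ of $n$ periods contains at most $Rn$ of the intervals $[\sigma_j,e_j]$.

We use the following observation. If $r_j\le p\le\sigma_j$, then $v_j(p)\le v_j(\sigma_j)<c_j$. By Lemma \ref{Lem:budget}(a), a schedule that attains $\Phi(J_p)$ serves $j$ within $[r_j,e_j]$. So jobs whose waiting intervals $[r_j,\sigma_j]$ share a period can all be served within their intervals $[r_j,e_j]$ by $M'$ servers.

Call the periods $a+K-1,a+2K-1,\dots$ that lie in $[a,b]$ \emph{cut periods}. There are at most $n/K$ of them. We divide the jobs with $[\sigma_j,e_j]\subseteq[a,b]$ into three groups.
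\begin{itemize}
\item[(i)] Jobs with $r_j<a$. Condition \eqref{Eq:mark} failed in period $a-1$, so $r_j\ge a-wn$. Their waiting intervals contain $a$, so there are at most $M'(w+1)n$ of them.
\item[(ii)] Other jobs whose waiting interval contains a cut period $p$. For these, $[r_j,e_j]\subseteq(p-K,p+K)$. There are at most $2KM'$ for each $p$, and at most $2M'n$ in total.
\item[(iii)] The remaining jobs. Each waiting interval lies in one of the pieces left when the cut periods are removed, and each piece has fewer than $K$ periods. If the waiting interval lies in a piece of length $h$, then $e_j\le\sigma_j+h/w$ by \eqref{Eq:mark}. So at most $M'h(1+1/w)$ of these intervals contain the middle period of the piece. Remove these jobs and the middle periods, and repeat on the resulting pieces, whose lengths are at most half as large. Nothing remains after $\kappa$ rounds. This group has at most $M'n\kappa(1+1/w)$ jobs.
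\end{itemize}
Since $\kappa/w\le w$, the total is at most $Rn$.

(b) We use outsourcing costs that grow rapidly with the due date, an idea from lower bounds for weighted deadline scheduling \citep{CEN,J}. Let $m=K-1$ and $\Lambda(i)=\lceil M\log_2i\rceil$. For $1\le d\le m$, let $M$ \emph{advance} jobs arrive in period $d-m$ and be due in $d$. For $1\le r\le d\le m$, let $\Lambda(d-r+2)-\Lambda(d-r+1)$ \emph{ordinary} jobs arrive in $r$ and be due in $d$. Deadlines are hard, early service costs one per period, and outsourcing a job due in $d$ costs $B^d$, where $B>1$.

For each $t$, the ordinary jobs whose windows contain $t$ can be served by $M$ servers. To see this, note that the number of these windows inside $[t-u+1,t+v-1]$ is at most
\[
S(u,v)=\sum_{x=1}^u\sum_{y=1}^v\big[\Lambda(x+y)-\Lambda(x+y-1)\big].
\]
This function is symmetric, and $S(1,1)=M$. For $u\le v$,
\[
S(u,v)-S(u,v-1)=\Lambda(u+v)-\Lambda(v)\le\Lambda(2v)-\Lambda(v)=M.
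\]
Induction gives $S(u,v)\le M(u+v-1)$, and Lemma \ref{Lem:edd} applies. On the instance $J_t$, the clairvoyant can serve these jobs, serve the advance jobs on arrival, and outsource the ordinary jobs due before $t$. Thus $\OPT_M(J_t)\le Mm^2+|J|B^{t-1}$ for $1\le t\le m$.

Since $\OPT_M(J_0)=0$, a policy with a finite ratio neither serves nor outsources a job before period $1$. From $K!\ge K^Ke^{1-K}$ we get
\[
|J|=Mm+\sum_{i=2}^K\Lambda(i)\ge Mm\,(1+\log_2K-\log_2e)>Mm\Big(\log_2K-\frac12\Big).
\]
The policy therefore cannot serve all jobs in periods $1,\dots,m$. For some $t$, with probability at least $1/m$, a job due in $t$ is not served by period $t$. The same happens on the instance $J_t$, where the expected cost is then at least $B^t/m$. The quotient of this cost and $\OPT_M(J_t)$ is unbounded as $B\to\infty$.
\end{proof}

For any $\varepsilon>0$, the choice $M'=\lceil(1+\varepsilon)M\rceil$ gives ratio at most $2+1/\varepsilon$. As $M$ and $K$ grow, the quotient of the two capacities in Theorem \ref{Th:log} then tends to $1+\varepsilon$.

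\section{Conclusion}

We have measured, in servers, the value of knowing future orders in a system with preferred completion times. In the basic model, a threshold policy attains the best worst-case ratio at every capacity $N\ge M$, and twice the capacity is always as good as perfect foresight. With job-dependent costs, early service requires $M$ servers beyond those used for the problem in which it is free. It is enough to solve one assignment problem per period, provided that the reserve servers are left out of the plan for later periods.

These are worst-case results. They do not identify the optimal policy for a given arrival distribution, and a smaller reserve may be adequate when demand is predictable. Several questions remain. We do not know the best ratio with $2M$ servers in cases (b) and (c) of Theorem \ref{Th:edd}. Our treatment of longer jobs requires divisible work. It would also be useful to find the reserve that is needed when customers may cancel or move their orders.

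\appendix
\section{Proofs of the Lemmas}\label{App}

\begin{proof}[Proof of Lemma \ref{Lem:sat}]
Let $X_t(b)$ be the number of jobs due by $b$ that are in the queue after the arrivals of period $t$. For $b\ge t$, put $\phi_t(b)=X_t(b)-M(b-t)$, and let $\beta_t$ be the largest maximizer of $\phi_t$. No job in the queue is due after $t+L$, so $\beta_t\le t+L$. The policy serves $y=\min\{N,\phi_t(\beta_t)\}\le X_t(\beta_t)$ jobs. By EDD order, all of them are due by $\beta_t$.

To see that $\beta_t$ is saturated at $t$, let $t\le s\le\beta_t$. If no job due after $s$ is served in period $t$, then
\[
P_t(s,\beta_t]=X_t(\beta_t)-X_t(s)\ge M(\beta_t-s),
\]
because $\phi_t(\beta_t)\ge\phi_t(s)$. Otherwise all jobs due by $s$ are served, and
\[
P_t(s,\beta_t]=X_t(\beta_t)-y\ge M(\beta_t-t)\ge M(\beta_t-s).
\]

Now suppose that some $b>t$ is saturated at $t$. Arrivals only add jobs, so $\phi_{t+1}(b)\ge M$ and $\phi_{t+1}(b)\ge\phi_{t+1}(s)$ for $t+1\le s\le b$. Therefore
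\begin{equation}\label{Eq:next}
\beta_{t+1}\ge b,\quad\text{and at least $M$ jobs are served in period $t+1$.}
\end{equation}
It follows that $\beta_{t+1}\ge\beta_t$, the case $\beta_t=t$ being trivial. This proves (a).

For (b), repeated use of \eqref{Eq:next} shows that at least $M$ jobs are served in each period of $(a,b]$. Consider the jobs due by $b$ that are in the queue at the end of period $a$. Let $s$ be the latest due date among those that are eventually outsourced, with $s=a$ if there are none. If $s>a$, a job due in $s$ waits throughout $(a,s]$. So at least $M(s-a)$ jobs due by $s$ are served in those periods. In addition, the $P_a(s,b]\ge M(b-s)$ queued jobs due in $(s,b]$ are all served in $(a,b]$. The two sets are disjoint, and hence $Y(a,b]\ge M(b-a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:loss}]
Fewer than $N$ jobs due by $u$ are served in period $a$. If a job due after $u$ is served in that period, then $P_a(a,u]=0$ by EDD order. Otherwise $y<N$, so \eqref{Eq:policy} gives $y\ge X_a(u)-M(u-a)$, and all served jobs are due by $u$. In both cases $k(u)\le P_a(a,u]\le M(u-a)$. The inequality $k(u)\le I_a^*$ holds by definition.

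Let $T$ be the set of jobs due in $(a,u]$ that the policy has not served by period $a$, including those that arrive later. By the definition of $\alpha(u)$, we have $|T|=N(u-a)+Z(a,u]$. A job of $T$ that the benchmark serves by period $a$ has arrived by then and is in the policy's queue. There are $k(u)$ such jobs. The benchmark serves at most $M(u-a)$ other jobs of $T$. Thus $Z^*(a,u]\ge|T|-k(u)-M(u-a)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:exchange}]
Let $\nu$ be an optimal schedule of $A\cup Q$ with $M$ servers.

\emph{Step 1.} For each $q\in Q$, form a chain $j_0=q,j_1,\dots,j_n$ as follows. If $\mu$ assigns the position $\nu(j_i)$ to a job, let $j_{i+1}$ be that job. Otherwise stop. Every job has at most one predecessor, and the jobs of $Q$ have none. The chains are therefore finite and disjoint.

Define a schedule $\mu'$ of $P\cup Q$ by giving each job on a chain its position under $\nu$, and each other job its position under $\mu$. Define a schedule $\nu'$ of $A$ by giving each $j_i$ with $i\ge1$ the position $\mu(j_i)=\nu(j_{i-1})$, and each other job its position under $\nu$. Neither schedule uses a position twice, and
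\begin{equation}\label{Eq:swap}
\cost(\mu')+\cost(\nu')=\cost(\mu)+\cost(\nu).
\end{equation}
The last position $\nu(j_n)$ of each chain is vacant in $\nu'$. These last positions are the only ones that $\mu'$ uses and $\mu$ does not.

\emph{Step 2.} Consider a chain whose last position lies in a period $s<t$, and write $j=j_n$. In $\mu'$, move $j$ to an additional server in period $t$. There are two cases.
\begin{itemize}
\item[(i)] If $n=0$, then $j=q\in Q$. We have $f_q(t)\le f_q(s)$ if $t\le d_q$, and $f_q(t)=f_q^+(t)$ otherwise. The move raises the cost by at most $f_q^+(t)$.
\item[(ii)] If $n\ge1$, then $\mu(j)=\nu(j_{n-1})$ is used by two different jobs, so it is not an outsourcing position. It lies in a period $s'\ge t$. In $\nu'$, place $j$ in the cheaper of $\mu(j)$ and the vacant position $\nu(j)$. By \eqref{Eq:uni}, the combined cost of $j$ in the two schedules is now
\[
f_j(t)+\min\{f_j(s),f_j(s')\}\le f_j(s)+f_j(s'),
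\]
and the right side is its combined cost before the change.
\end{itemize}
After all such chains are treated, $\mu'$ uses no period before $t$ and at most $|Q|$ additional servers, all in period $t$. Also, $\nu'$ is still a schedule of $A$ with $M$ servers, so it costs at least $\OPT_M(A)$. The left side of \eqref{Eq:swap} has increased by at most $\sum_{q\in Q}f_q^+(t)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:edd}]
For each period $u$ in which a job is discarded, let $a(u)$ be the last earlier period in which fewer than $R$ jobs due by $u$ are served. No job due by $u$ is left waiting at the end of period $a(u)$. Hence every job served or discarded in $(a(u),u]$ has its window in this interval, and $R(u-a(u))$ jobs are served in it. If a job is discarded in a period $u'\in(a(u),u]$, then $a(u')\ge a(u)$. Any two of these intervals are therefore nested or disjoint, and the maximal ones have the stated property. If $Z>0$, one of them contains more than $R$ windows per period, which proves the last claim.
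\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:budget}]
(a) Deleting $j$ from the schedule leaves a schedule of $J_t\setminus\{j\}$, which costs at least $\Phi(J_t\setminus\{j\})$.

(b) Step 1 in the proof of Lemma \ref{Lem:exchange} does not use the restriction on the periods of $\mu$. Apply it to the regular versions with $M'$ servers, with $P=J_t\setminus\{j\}$, $A=J_{t+1}\setminus\{j\}$, $Q=\{j\}$ and $\mu$ optimal. Equation \eqref{Eq:swap} gives $\Phi(J_t)+\Phi(A)\le\Phi(P)+\Phi(J_{t+1})$, that is, $v_j(t)\le v_j(t+1)$.

(c) The dual of the assignment problem for $\Phi(J_t)$ maximizes $\sum_j\xi_j-M'\sum_s\pi_s$ subject to $\xi_j\le c_j$, $\xi_j\le f_j^+(s)+\pi_s$ and $\pi_s\ge0$. Take an optimal solution. It remains feasible when job $j$ is deleted, so $\Phi(J_t\setminus\{j\})\ge\Phi(J_t)-\xi_j$, that is, $v_j(t)\le\xi_j$. Since $\Phi(J_t)\ge0$, we have $\sum_s\pi_s\le\sum_j\xi_j/M'$. The same solution is dual feasible for the true costs $f_j\ge f_j^+$ with $M$ servers. Therefore
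\[
\OPT_M(J)\ge\OPT_M(J_t)\ge\sum_j\xi_j-M\sum_s\pi_s\ge\Big(1-\frac M{M'}\Big)\sum_{j\in J_t}v_j(t).\qedhere
\]
\end{proof}

\end{document}
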